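# A Short Proof of the Path Complexity Bound for Parameterized Convex Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Giesen, Jaggi and Laue proved that $O(1/\varepsilon)$ solutions suffice to keep the relative duality gap of a parameterized polytope distance problem below $\varepsilon$ for all parameter values. We derive their theorem, including its explicit constant, by expanding one square. The argument also replaces the two condition ratios in the bound by their square roots, and an example with two points shows that the new bound is tight up to a constant factor. Their second theorem, on minimum enclosing balls of moving points, follows from the triangle inequality.

## 1 Introduction

We study how many solutions are needed to approximate a one-parameter family of convex problems over the unit simplex. The main theorem of Giesen, Jaggi and Laue [2, Theorem 9] concerns the objective $x^T(K_1+tK_2)x$ for $t\ge 0$ and positive semi-definite $K_1,K_2$. Let $R_j$ be the largest diagonal entry of $K_j$, and assume that the minimum $\rho_j$ of $x^TK_jx$ on the simplex is positive. The theorem states that for $0<\varepsilon\le1$ and $\gamma>1$, at most

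$$
\frac{\gamma}{\gamma-1}\left(\frac{R_2}{\rho_1}+\frac{R_1}{\rho_2}\right)\frac{2}{\varepsilon}+2 \tag{1}
$$

parameter intervals are needed, each with a single solution of relative duality gap at most $\varepsilon$. We give a proof with the following features:

(1) *Simplicity.* It consists of two lines of inequalities and a count of grid points.

(2) *Efficiency.* It gives a smaller bound.

(3) *Optimality.* The smaller bound has the right order, both in $\varepsilon$ and in the condition ratios.

We comment on these in turn.

*Simplicity:* The proof in [2] is elementary, but it has several stages. A general stability lemma is specialized to weighted sums and turned into admissible intervals by a case distinction on signs. The length of such an interval is a quotient. Its numerator and denominator are bounded separately, the latter by factoring $K_2$, applying the Cauchy-Schwarz inequality, and maximizing a norm over a polytope. We replace all these stages by Lemma 3, which compares the error directly with the current objective value. It does so by expanding $(e_i-cx)^TK_2(e_i-cx)\ge0$ for a suitable number $c$. For moving points [2, Theorem 11], the triangle inequality replaces the time derivatives, the mean value estimates and the three phases of the radius.

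*Efficiency:* The ratios $R_2/\rho_1$ and $R_1/\rho_2$ in (1) are replaced by their square roots. For moving points the leading constant drops from $128$ to $36$.

*Optimality:* The lower bound in [2] uses a family of linear objectives. Ours is itself a polytope distance problem, so it applies to the very class that the theorem is about.

**Related Work** The approximation criterion is due to Clarkson [1]. From [2] we keep the plan of reusing a solution on an interval to its left, the exchange $t\mapsto1/t$ for large parameters, and the normalization of moving points at the time when they are closest together. The method of [2] was developed further in [5, 3], again on the basis of a stability lemma. We do not know of an earlier proof of (1) that is shorter than the one in [2].

Exact solutions on a grid fixed in advance were used for the Lasso by Mairal and Yu [7, Proposition 3], whose grid is geometric. That paper and [4, 8] obtain bounds of order $1/\sqrt\varepsilon$ for other problems or other error measures. By Section 3.1, no such bound holds in the present setting. Our grid is uniform in $\sqrt t$. This variable is familiar from the feature map that turns an $\ell_2$-loss support vector machine into a hard-margin one, see e.g. [9].

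## 2 Clarkson's Framework

Let $S_n$ be the convex hull of the standard basis vectors $e_1,\dots,e_n$ of $\mathbb R^n$, and let $f$ be differentiable and non-negative on $S_n$. When $f$ is convex and is to be minimized over $S_n$, the *duality gap* at $x$ is

$$
g(x):=\max_i\,(x-e_i)^T\nabla f(x).
$$

When $f$ is concave and is to be maximized, it is $g(x):=\max_i\,(e_i-x)^T\nabla f(x)$.

**Definition 1** *A point $x\in S_n$ is an* $\varepsilon$-approximation *if $g(x)\le\varepsilon f(x)$. The* $\varepsilon$-approximation path complexity *of a family $f_t$ is the least number of intervals in a partition of the parameter range such that on each interval one point is an $\varepsilon$-approximation throughout.*

Multiplying $f$ by a positive constant does not change its $\varepsilon$-approximations. An optimal solution has gap zero, since moving from it towards a vertex $e_i$ cannot improve $f$. To bound the path complexity it suffices to cover the parameter range by intervals, since overlaps can be trimmed.

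## 3 The Parameterized Polytope Distance Problem

Let $K_1,K_2$ be symmetric positive semi-definite $n\times n$ matrices and put $K(t):=K_1+tK_2$. We consider

$$
\begin{array}{ll}\min_x & f_t(x):=x^TK(t)\,x\\ \text{s.t.} & x\in S_n\end{array} \tag{2}
$$

for $t\in[0,\infty]$, where $t=\infty$ stands for the objective $x^TK_2x$. Since $\nabla f_t(x)=2K(t)x$, a point $x\in S_n$ is an $\varepsilon$-approximation at $t$ if and only if

$$
(K(t)x)_i\ \ge\ \left(1-\tfrac\varepsilon2\right)f_t(x)\qquad\text{for all } i. \tag{3}
$$

An optimal solution satisfies (3) with $\varepsilon=0$.

**Definition 2** *For $j=1,2$ let $\rho_j:=\min_{x\in S_n}x^TK_jx$ and $R_j:=\max_i(K_j)_{ii}$. We call $K_j$* separable *if $\rho_j>0$.*

Note that $R_j\ge\rho_j$. Throughout this section both matrices are separable, and we write

$$
\mu:=\sqrt{R_2/\rho_1},\qquad \nu:=\sqrt{R_1/\rho_2}.
$$

The following lemma says that we may round $\sqrt t$ up before solving the problem.

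**Lemma 3** *Let $0<\varepsilon\le1$, and let $0\le r\le s\le r+\frac{\varepsilon}{2\mu}$. Then every optimal solution $x$ of Problem 2 at $t=s^2$ is an $\varepsilon$-approximation at $t=r^2$.*

**Proof:** Put $F:=f_{s^2}(x)$ and $c:=\mu(s+r)/2$, so that $0\le c\le\mu s$. Expanding $(e_i-cx)^TK_2(e_i-cx)\ge0$ gives

$$
\mu(s+r)(K_2x)_i\ \le\ R_2+c^2\,x^TK_2x\ \le\ \mu^2\left(\rho_1+s^2\,x^TK_2x\right)\ \le\ \mu^2F .
$$

By optimality $(K(s^2)x)_i\ge F$, and therefore

$$
(K(r^2)x)_i\ =\ (K(s^2)x)_i-(s-r)(s+r)(K_2x)_i\ \ge\ F-(s-r)\mu F\ \ge\ \left(1-\tfrac\varepsilon2\right)F .
$$

Since $F\ge f_{r^2}(x)$, this proves (3) at $t=r^2$. □

It remains to count. Cut the range $0\le\sqrt t\le1$ into $\lceil2\mu/\varepsilon\rceil$ equal pieces. By Lemma 3, an optimal solution at the right end of a piece serves the whole piece. For $t\in[1,\infty]$, divide the objective by $t$. This gives the matrix $K_2+\frac1tK_1$, so the same argument covers this range with $\lceil2\nu/\varepsilon\rceil$ pieces. In total there are at most $\frac2\varepsilon(\mu+\nu)+2$ intervals.

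To compare this with (1), note that $\mu\nu\ge1$ implies $\mu+\nu\ge2$, and hence $\mu+\nu\le\frac12(\mu+\nu)^2\le\mu^2+\nu^2$. We have proved the main theorem.

**Theorem 4** *Let $0<\varepsilon\le1$ and let $K_1,K_2$ be separable. Then the $\varepsilon$-approximation path complexity of Problem 2 on $[0,\infty]$ is at most*

$$
\left(\sqrt{\frac{R_2}{\rho_1}}+\sqrt{\frac{R_1}{\rho_2}}\right)\frac2\varepsilon+2 .
$$

*In particular, it is at most (1) for every $\gamma>1$.*

**Inexact Solutions** The parameter $\gamma$ enters [2] because the algorithms there compute only $\frac\varepsilon\gamma$-approximations. Our proof allows this too. For such an $x$, the inequality $(K(s^2)x)_i\ge F$ in Lemma 3 becomes $(K(s^2)x)_i\ge(1-\frac{\varepsilon}{2\gamma})F$. The conclusion then holds for $s-r\le(1-\frac1\gamma)\frac{\varepsilon}{2\mu}$. Thus arbitrary $\frac\varepsilon\gamma$-approximations on a fixed grid of at most $\frac{\gamma}{\gamma-1}(\mu+\nu)\frac2\varepsilon+2$ parameter values form an $\varepsilon$-approximate path.

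### 3.1 Lower Bound

We show that Theorem 4 cannot be improved by more than a constant factor. Fix $L\ge2$. Let $K_1$ be the Gram matrix of the two points $(1,\,1\pm L)$ in the plane, and let $K_2$ be that of $(1,\,-1\pm L)$, with the plus sign first in both cases. In the coordinate $y:=L(x_1-x_2)\in[-L,L]$ on $S_2$ we have

$$
x^TK_1x=1+(y+1)^2,\qquad x^TK_2x=1+(y-1)^2 .
$$

Hence $\rho_1=\rho_2=1$ and $R_1=R_2=1+(L+1)^2$.

**Proposition 5** *For $0<\varepsilon\le1$, the $\varepsilon$-approximation path complexity of this instance is at least $(L-1)/\varepsilon$.*

**Proof:** The quantity $u:=\frac{t-1}{t+1}$ increases from $-1$ to $1$ along the path. Put $h:=|y-u|$. After division by $1+t$, the objective is $2+y^2-2uy\le2+h^2$, and its gap is

$$
\max_{z=\pm L}\,2(y-u)(y-z)\ =\ 2h^2+2(y-u)u+2Lh\ \ge\ 2h^2+2(L-1)h .
$$

So an $\varepsilon$-approximation satisfies $2h^2+2(L-1)h\le\varepsilon(2+h^2)$, which forces $h\le\varepsilon/(L-1)$. One solution therefore serves a $u$-interval of length at most $2\varepsilon/(L-1)$, while the whole range has length $2$. □

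On this instance Theorem 4 gives at most $(4L+10)/\varepsilon$. It is thus tight up to a factor that tends to $4$ as $L$ grows, uniformly in $\varepsilon$. For fixed $\gamma$, the bound (1) has order $L^2/\varepsilon$.

## 4 Applications

We now turn to the applications treated in [2]. The first is a special case of Section 3. The second needs its own lemma, which again becomes short once square roots are taken.

### 4.1 Support Vector Machines and Multiple Kernel Learning

The $\ell_2$-loss support vector machine with kernel matrix $K$ and regularization parameter $c$ is Problem 2 with $K_1=K$, $K_2=I$ and $t=1/c$. Here $\mu=1/\sqrt{\rho_1}$. Applying Lemma 3 on the whole range $0\le\sqrt t\le1/\sqrt{c_{\min}}$ gives the following.

**Corollary 6** *Let $0<\varepsilon\le1$, $c_{\min}>0$, and let $K$ be separable. The $\varepsilon$-approximation path complexity for $c\in[c_{\min},\infty)$ is at most*

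$$
\left\lceil\frac{2}{\varepsilon\sqrt{\rho_1c_{\min}}}\right\rceil .
$$

Since $R_1+c_{\min}\ge2\sqrt{\rho_1c_{\min}}$, this implies the bound $\frac{\gamma}{\gamma-1}\frac{R_1+c_{\min}}{\rho_1c_{\min}}\frac2\varepsilon+2$ of [2, Corollary 10].

For convex combinations of two kernels $K,K'$ at a fixed value of $c$, Theorem 4 applies directly to the positive definite matrices $K+\frac1cI$ and $K'+\frac1cI$.

### 4.2 Minimum Enclosing Balls of Moving Points

For a matrix $Q$ with columns $q_1,\dots,q_n\in\mathbb R^d$, the dual of the minimum enclosing ball problem is

$$
\begin{array}{ll}\max_x & \sum_i x_i\|q_i\|^2-\|Qx\|^2\\ \text{s.t.} & x\in S_n .\end{array} \tag{4}
$$

Under linear motion we have $Q=P+tV$. For $x\in S_n$ define

$$
m_x(Q):=\Big(\sum_i x_i\|q_i-Qx\|^2\Big)^{1/2},\quad M_x(Q):=\max_i\|q_i-Qx\|,\quad D(Q):=\max_{i,j}\|q_i-q_j\| .
$$

Each of these is a norm of a linear image of $Q$, hence a seminorm in $Q$, and each is invariant under translating the points. As $Qx$ lies in the convex hull of the $q_i$, we have

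$$
m_x\ \le\ M_x\ \le\ D\ \le\ 2M_x . \tag{5}
$$

The objective of Problem 4 equals $m_x(Q)^2$, and its $i$-th partial derivative is $\|q_i-Qx\|^2-\|Qx\|^2$. Its gap is therefore $M_x(Q)^2-m_x(Q)^2$.

**Lemma 7** *Let $0<\varepsilon\le1$, let $x$ be optimal for $Q$, and let $D(E)\le\frac{\varepsilon}{12}D(Q)$. Then $x$ is an $\varepsilon$-approximation for $Q+E$.*

**Proof:** By optimality $M_x(Q)=m_x(Q)=:r$. By (5) we have $m_x(E)\le M_x(E)\le\frac\varepsilon6r$. The triangle inequality gives $M_x(Q+E)\le(1+\frac\varepsilon6)r$ and $m_x(Q+E)\ge(1-\frac\varepsilon6)r$. So the gap for $Q+E$ is at most $\frac23\varepsilon r^2$, while the objective is at least $\frac{25}{36}r^2\ge\frac23r^2$. □

We now cover all $t\in\mathbb R$. Call the motion *degenerate* if $D(V)=0$, or if $D(P+tV)=0$ for some $t$. In that case all configurations are translates of $P$, or of multiples of $V$, respectively. An optimal solution for that one matrix then has gap zero at all times.

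Otherwise $D(P+tV)$ tends to infinity with $|t|$ and attains a positive minimum. Shift time so that the minimum is at $t=0$, and scale space and time so that $D(P)=1$ and $D(V)=2$.

- For $|t|\le1$ we have $D(P+tV)\ge1$. By Lemma 7, an optimal solution at the midpoint of an interval of length at most $\varepsilon/12$ serves that interval. So $\lceil24/\varepsilon\rceil$ intervals suffice.
- For $|t|\ge1$ the configuration is a non-zero multiple of $sP+V$, where $s=1/t\in[-1,1]$. On this range $D(sP+V)\ge2-|s|\ge1$. Now $s$-intervals of length at most $\varepsilon/6$ are served by their midpoints, and $\lceil12/\varepsilon\rceil$ of them suffice. Cutting at $s=0$ adds at most one interval and turns them all into intervals of $t$.

Adding the two counts proves the second theorem.

**Theorem 8** *For $0<\varepsilon\le1$, the $\varepsilon$-approximation path complexity of Problem 4 with $Q=P+tV$, $t\in\mathbb R$, is at most $36/\varepsilon+3$.*

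This is below the bound $128\frac{\gamma}{\gamma-1}\frac1\varepsilon+1$ of [2, Theorem 11]. The proof in [2] also assumes $\varepsilon\le1$, although the statement does not repeat this. For completeness we settle the remaining range, using the determinant argument of Kiefer and Wolfowitz [6].

**Proposition 9** *Under linear motion, a single point of $S_n$ is a $1$-approximation at all times. Hence the path complexity is $1$ for $\varepsilon\ge1$.*

**Proof:** We may assume that the motion is not degenerate. Let $H_i(x)$ be the $2\times2$ Gram matrix of $p_i-Px$ and $v_i-Vx$, where $p_i,v_i$ are the columns of $P,V$. Put $C(x):=\sum_ix_iH_i(x)$. For $w=(a,b)^T$ and $Q=aP+bV$ we have

$$
w^TH_i(x)w=\|q_i-Qx\|^2,\qquad w^TC(x)w=m_x(Q)^2 .
$$

By non-degeneracy, $C$ is positive definite at the barycenter of $S_n$. It is therefore also positive definite at a point $x\in S_n$ that maximizes $\det C$. The formula for the variance of a mixture gives

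$$
C\big((1-\tau)x+\tau e_i\big)=(1-\tau)\big(C(x)+\tau H_i(x)\big).
$$

The derivative of $\log\det$ of this matrix at $\tau=0$ is $\operatorname{tr}(C(x)^{-1}H_i(x))-2$, and it cannot be positive. So the positive semi-definite matrix $C(x)^{-1/2}H_i(x)C(x)^{-1/2}$ has trace at most $2$, which gives $H_i(x)\preceq2C(x)$ for all $i$. Taking $w=(1,t)^T$ yields $M_x^2\le2m_x^2$ at every time $t$. □

## 5 Conclusion

Both path complexity theorems of [2] have short proofs once square roots are taken. For polytope distance, one square shows that $\sqrt t$ may be rounded up, and the resulting bound is optimal up to a constant factor. For moving points, the square roots of the primal and dual values are seminorms, and the triangle inequality is enough.

## References

[1] Kenneth L. Clarkson. Coresets, sparse greedy approximation, and the Frank-Wolfe algorithm. *Proceedings of the 19th ACM-SIAM Symposium on Discrete Algorithms*, 2008.

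[2] Joachim Giesen, Martin Jaggi, and Sören Laue. Approximating parameterized convex optimization problems. Full version of August 10, 2010, to which our numbering refers. Preliminary version in *Proceedings of the 18th European Symposium on Algorithms*, 2010.

[3] Joachim Giesen, Martin Jaggi, and Sören Laue. Regularization paths with guarantees for convex semidefinite optimization. *Proceedings of the 15th International Conference on Artificial Intelligence and Statistics*, PMLR 22:432–439, 2012.

[4] Joachim Giesen, Jens K. Mueller, Sören Laue, and Sascha Swiercy. Approximating concavely parameterized optimization problems. *Advances in Neural Information Processing Systems*, 25:2105–2113, 2012.

[5] Martin Jaggi. *Sparse Convex Optimization Methods for Machine Learning*. Dissertation No. 20013, ETH Zürich, 2011.

[6] Jack Kiefer and Jacob Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12:363–366, 1960.

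[7] Julien Mairal and Bin Yu. Complexity analysis of the Lasso regularization path. *Proceedings of the 29th International Conference on Machine Learning*, 2012. arXiv:1205.0079.

[8] Eugene Ndiaye, Tam Le, Olivier Fercoq, Joseph Salmon, and Ichiro Takeuchi. Safe grid search with optimal complexity. *Proceedings of the 36th International Conference on Machine Learning*, 2019. arXiv:1810.05471.

[9] Ivor W. Tsang, James T. Kwok, and Pak-Ming Cheung. Core vector machines: Fast SVM training on very large data sets. *Journal of Machine Learning Research*, 6:363–392, 2005.
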